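\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\xs}{\bar{x}^*}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\Ran}{Ran}

\begin{document}
\begin{frontmatter}

\title{Strong convergence and instability of a Tikhonov regularized inertial
primal-dual dynamical system when the objective is convex only on the feasible set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Tikhonov regularized inertial primal-dual dynamical system of Zhu, Hu and Fang is studied for objective functions that are convex on the feasible set but not outside it. Such a problem is convex, although its augmented Lagrangian may have no saddle point for any penalty parameter. The behavior of the system is decided by the limit of $t^2\beta(t)\epsilon(t)$, where $\beta$ is the time scaling and $\epsilon$ is the regularization parameter. For power-type parameters, a constraint operator with closed range, and objectives that couple feasible and normal directions with strength at most $m$, the threshold for this limit has exact order $m^4/(1+m^2)$. Above the threshold, every trajectory converges strongly to the minimal norm solution and an associated multiplier, and the objective residual and the feasibility violation are $o(\epsilon(t))$. Below it, the primal trajectory can be unbounded. In particular, the unregularized system can diverge however weak the coupling is, and the regularized system solves all these problems if and only if $t^2\beta(t)\epsilon(t)\to+\infty$. An application to distributed optimization with nonconvex local costs is given.
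\end{abstract}

\end{frontmatter}

\section{Introduction}
\subsection{Problem statement and motivation}

Let $A:\X\to\Y$ be a continuous linear operator between real Hilbert spaces, with adjoint $A^T$, and let $b\in\Y$. Consider the problem
\begin{equation}\label{P}
\min_{x\in\X}\ f(x),\quad\text{s.t. } Ax=b,
\end{equation}
with solution set $S$, minimal norm solution $\xs=\mathrm{Proj}_S0$, and augmented Lagrangian
$$\mathcal{L}_\rho(x,\lambda)=f(x)+\ip{\lambda}{Ax-b}+\frac{\rho}{2}\|Ax-b\|^2 .$$
For this problem, Zhu, Hu and Fang \cite{ZHF} proposed the system
\begin{equation}\label{S}
\begin{cases}
\ddot x+\frac{\alpha}{t}\dot x=-\beta(t)\big(\nabla f(x)+A^T(\lambda+\theta t\dot\lambda)+\rho A^T(Ax-b)+\epsilon(t)x\big),\\
\ddot\lambda+\frac{\alpha}{t}\dot\lambda=\beta(t)\big(A(x+\theta t\dot x)-b\big),
\end{cases}
\end{equation}
where $t\ge t_0>0$. For $f$ convex on $\X$, they found two regimes. If $\int_{t_0}^{+\infty}t\beta(t)\epsilon(t)dt<+\infty$, the system behaves like its unregularized version. If
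\begin{equation}\label{slow}
\lim_{t\to+\infty}t^2\beta(t)\epsilon(t)=+\infty,
\end{equation}
then, under further conditions, $\liminf_{t\to+\infty}\|x(t)-\xs\|=0$.

Problem \eqref{P} involves the values of $f$ on the feasible set only, and it is a convex problem as soon as $f$ is convex there. System \eqref{S}, however, evaluates $\nabla f$ at infeasible points. We therefore ask: \emph{does System \eqref{S} solve Problem \eqref{P} when $f$ is convex only on the feasible set?} This is the situation in a network of agents whose individual costs are nonconvex and whose total cost is convex.

\begin{assumption}\label{A1}
The range of $A$ is closed, $f$ is differentiable with an $L$-Lipschitz gradient on $\X$, the restriction of $f$ to $\{x:Ax=b\}$ is convex, and $S\neq\emptyset$.
\end{assumption}

For $m>0$, let $\PP(m)$ be the class of problems that satisfy Assumption \ref{A1} and the coupling bound
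\begin{equation}\label{coup}
|\ip{\nabla f(z+w)-\nabla f(z)}{v}|\le m\|v\|\|Aw\|
\end{equation}
for all $z\in\X$, $v\in\Ker A$ and $w\in(\Ker A)^\perp$. Under Assumption \ref{A1}, this bound holds for every $m\ge L\|A^\dagger\|$, where $A^\dagger$ is the Moore--Penrose inverse. The simplest nonconvex member of $\PP(m)$ is
\begin{equation}\label{toy}
\min_{x\in\mathbb{R}^2}\ -mx_1x_2,\quad\text{s.t. } x_2=0 .
\end{equation}
Here $\mathcal{L}_\rho(\cdot,\lambda)$ is unbounded below for all $\rho$ and $\lambda$, so no choice of $\rho$ brings us back to the convex theory.

The parameters will always satisfy the following assumption.

\begin{assumption}\label{A2}
The functions $\beta>0$ and $\epsilon\ge0$ are continuously differentiable, $t^2\beta(t)$ is nondecreasing and tends to $+\infty$, and $\epsilon$ is nonincreasing and tends to $0$. Moreover, $\theta>0$, $\rho\in\mathbb{R}$, and
$$a:=\theta(\alpha-1)\ge1,\qquad \delta:=1-2\theta-\theta\sup_{t\ge t_0}\frac{t\dot\beta(t)}{\beta(t)}\ge0 .$$
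\end{assumption}

The last two inequalities are the extrapolation and scaling conditions of \cite{ZHF}. We will often use their strict form
\begin{equation}\label{strict}
a>1,\qquad\delta>0,
\end{equation}
and sometimes the power-type parameters
\begin{equation}\label{power}
\beta(t)=t^p,\qquad \beta(t)\epsilon(t)=\frac{c}{t^r},\qquad c\ge0 .
\end{equation}
Since $\nabla f$ is Lipschitz, Cauchy data at any time determine a unique solution of \eqref{S} on $[t_0,+\infty)$. Set
$$\tau=\theta^2t^2\beta(t),\qquad \kappa=\theta^2t^2\beta(t)\epsilon(t),\qquad \kappa_\infty=\limsup_{t\to+\infty}\kappa .$$

We will show that, under \eqref{strict} and \eqref{power}, there are constants $K_1,K_2>0$, depending only on $\alpha,\theta,p$, with the following properties. If
$$\kappa_\infty>K_2\frac{m^4}{1+m^2},$$
then, for every problem in $\PP(m)$, every trajectory converges strongly and $x(t)\to\xs$. If
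$$\kappa_\infty<K_1\frac{m^4}{1+m^2},$$
then some problem in $\PP(m)$ has an unbounded primal trajectory. Hence the answer to our question is positive for all problems exactly when \eqref{slow} holds. The Tikhonov term, introduced to select a solution, is here what makes the system stable.

A heuristic explains part of this result. Integrating the dual equation reveals a term $\tau(Ax-b)$ inside $\lambda+\theta t\dot\lambda$, that is, a hidden penalty of size $\tau$. With this penalty and the Tikhonov term, the objective of \eqref{toy} becomes convex roughly when $\kappa=\tau\epsilon>m^2$. This predicts the right order for large $m$. For small $m$ the order is $m^4$, and both bounds need other arguments.

\subsection{Related works}
\subsubsection{Inertial primal-dual dynamical systems for convex objectives}

System \eqref{S} with $\epsilon\equiv0$ and $\beta\equiv1$ is due to Zeng et al.\ \cite{ZLC}. Bo\c{t} and Nguyen \cite{BN} proved $\OO(1/t^2)$ rates and weak convergence for it, Hulett and Nguyen \cite{HN} added the time scaling, and He et al.\ \cite{HHXF} obtained $o(1/t^2)$ rates without a Lipschitz gradient.

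Following the analysis of Attouch et al.\ \cite{ACR} for unconstrained problems, Zhu et al.\ \cite{ZHF} proved $x(t)\to\xs$ for trajectories that eventually stay inside, or eventually stay outside, the ball $B(0,\|\xs\|)$. Li and Xiao \cite{LX} removed this ball condition for a finite-dimensional system with a first order dual equation and damping proportional to $\sqrt{\epsilon(t)}$. They obtained convergence of the multiplier and $o(\epsilon(t))$ rates, also for $\epsilon(t)=c/t^2$. Li et al.\ \cite{LXHZ} treated a related system with damping $\alpha/t$. In all these works $f$ is convex on the whole space, so that the Lagrangian gap is nonnegative.

\subsubsection{Objectives that are not convex outside the feasible set}

When the Hessian is positive definite on $\Ker A$, a large fixed penalty makes the Lagrangian locally convex. This idea goes back to Arrow and Solow \cite{AS} and Hestenes \cite{He}. Anstreicher and Wright \cite{AW} showed that it can fail when the Hessian is only semidefinite on $\Ker A$, and characterized when it works. In distributed optimization, primal-dual methods with nonconvex local costs converge linearly if the total cost is strongly convex \cite{AlS} or satisfies the Polyak--{\L}ojasiewicz inequality \cite{Yi}. We impose no growth condition of this kind. We know of no earlier convergence or divergence result for System \eqref{S}, or for its unregularized version, under Assumption \ref{A1}.

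\subsection{Organization}

Section 2 contains the energy estimates. Section 3 proves strong convergence above the threshold. Section 4 constructs unbounded trajectories below it and shows that the range of $A$ has to be closed. Section 5 gives the application to networks. The Appendix recalls two extension theorems.

\section{Energy estimates}

In this section and the next, the problem belongs to $\PP(m)$ and $(x,\lambda)$ is a solution of System \eqref{S}.

The component of $\lambda$ in $\Ker A^T$ solves $\ddot\lambda+\frac{\alpha}{t}\dot\lambda=0$. It converges because $\alpha>1$, and it does not affect the other components. We may thus assume that $\Y=\Ran A$. Put $B=A^\dagger$. Then $AB=I$, the operator $BA$ is the orthogonal projection onto $(\Ker A)^\perp$, and $B^T$ vanishes on $\Ker A$. Since $\nabla f(\xs)\perp\Ker A$, the vector $\lambda^*=-B^T\nabla f(\xs)$ satisfies $\nabla f(\xs)+A^T\lambda^*=0$. Define
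$$F(u)=\mathcal{L}_\rho(\xs+u,\lambda^*)-f(\xs).$$
This function has a Lipschitz gradient, satisfies \eqref{coup}, and is convex and nonnegative on $\Ker A$. Moreover, $F(0)=0$ and $\nabla F(0)=0$.

From now on we use the time $s=\theta^{-1}\ln t$, and a prime denotes $\frac{d}{ds}=\theta t\frac{d}{dt}$. With $\gamma=\tau'/\tau$, Assumption \ref{A2} gives
\begin{equation}\label{gam}
0\le\gamma\le1-\delta,\qquad \kappa'\le\gamma\kappa .
\end{equation}
Write $u=x-\xs=v+w$ with $v\in\Ker A$ and $w\in(\Ker A)^\perp$, and set
$$\mu=\lambda-\lambda^*,\qquad y=\tau Au,\qquad \zeta=y-\mu',\qquad h=-B^T\nabla F(v).$$
Note that $w=By/\tau$. System \eqref{S} becomes
\begin{align}
u''+au'&=-\tau\nabla F(u)-\tau A^T(\mu+\mu')-\kappa(\xs+u),\label{e1}\\
\mu''+a\mu'&=\tau A(u+u')=y'+(1-\gamma)y.\label{e2}
\end{align}
Equation \eqref{e2} can be rewritten in either of the forms
\begin{equation}\label{zeta}
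\zeta'=-(1-\gamma)\zeta+(a-1+\gamma)\mu',\qquad (a\mu-\zeta)'=(1-\gamma)y .
\end{equation}
In this section, the constants in $\OO(\cdot)$ do not depend on the trajectory, and $o(1)$ stands for $\OO(\tau^{-1}+\epsilon)$.

\begin{lemma}\label{L1}
The function $h$ is locally Lipschitz, $\|h\|\le m\|v\|$, and $\|h'\|\le m\|v'\|$ almost everywhere. Moreover,
\begin{equation}\label{tay}
\begin{aligned}
\tau(F(u)-F(v))&=-\ip{h}{y}+\OO(\|y\|^2/\tau),\\
\tau\ip{\nabla F(u)}{w}&=-\ip{h}{y}+\OO(\|y\|^2/\tau),
\end{aligned}
\end{equation}
and the corrected multiplier $\tilde\mu=\mu+B^Tw'/\tau$ satisfies
\begin{equation}\label{track}
\tilde\mu'=h-\tilde\mu+\OO\Big(\frac{\|w'\|+\|y\|}{\tau}+\epsilon\Big).
\end{equation}
\end{lemma}

\begin{proof}
Let $z\in\X$, $v_1\in\Ker A$ and $w_1\in(\Ker A)^\perp$. Integrating \eqref{coup} along $v_1$, we get
$$|F(z+v_1+w_1)-F(z+v_1)-F(z+w_1)+F(z)|\le m\|v_1\|\|Aw_1\|.$$
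Differentiating at $w_1=0$ in the direction $B\eta$, where $\eta\in\Y$, gives
$$|\ip{\nabla F(z+v_1)-\nabla F(z)}{B\eta}|\le m\|v_1\|\|\eta\|.$$
So $B^T\nabla F$ is $m$-Lipschitz on $\Ker A$, which proves the claims on $h$. Since $\tau\ip{\nabla F(v)}{w}=-\ip{h}{y}$ and $\nabla F$ is Lipschitz, \eqref{tay} follows. Finally, applying $B^T/\tau$ to \eqref{e1} yields
$$\mu'+\frac{B^T(w''+aw')}{\tau}=-\mu+h+\OO(\|w\|)-\epsilon B^T(\xs+w).$$
Together with $\tilde\mu'=\mu'+B^T(w''-\gamma w')/\tau$, this gives \eqref{track}.
\end{proof}

For a curve $z$, put
$$\K[z]=\frac12\|z+z'\|^2+\frac{a-1}{2}\|z\|^2\ \ge\ \frac{a-1}{2a}\|z'\|^2 .$$
Then $\K[z]'=\ip{z+z'}{z''+az'}-(a-1)\|z'\|^2$. Hence, both for $z=u$ and for $z=w$, equations \eqref{e1} and \eqref{e2} give
\begin{equation}\label{pair}
\begin{aligned}
(\K[z]+\K[\mu])'={}&-(a-1)(\|z'\|^2+\|\mu'\|^2)\\
&-\ip{\tau\nabla F(u)+\kappa(\xs+z)}{z+z'} .
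\end{aligned}
\end{equation}
Our first energy is that of \cite[Lemma 2.1]{ZHF}, minus $\frac{\kappa}{2}\|\xs\|^2$. Its term $\tau F(u)$ now has no sign.

\begin{lemma}\label{L2}
The function $\E=\tau F(u)+\kappa\ip{\xs}{u}+\frac{\kappa}{2}\|u\|^2+\K[u]+\K[\mu]$ satisfies
\begin{align*}
\E'\le{}&-\delta\tau F(v)-(a-1)(\|u'\|^2+\|\mu'\|^2)-\frac{\kappa}{2}\|u\|^2\\
&-(\kappa-\kappa')\ip{\xs}{u}+2m\|v\|\|y\|+\OO(\|y\|^2/\tau).
\end{align*}
\end{lemma}

\begin{proof}
By \eqref{pair} with $z=u$,
\begin{align*}
\E'={}&\gamma\tau F(u)-\tau\ip{\nabla F(u)}{u}-(a-1)(\|u'\|^2+\|\mu'\|^2)\\
&-(\kappa-\kappa')\ip{\xs}{u}-(\kappa-\kappa'/2)\|u\|^2 .
\end{align*}
Convexity on $\Ker A$ and \eqref{coup} give $\tau\ip{\nabla F(u)}{v}\ge\tau F(v)-m\|v\|\|y\|$. By \eqref{tay}, the first two terms of $\E'$ are therefore at most
$$-(1-\gamma)\tau F(v)+(1-\gamma)\ip{h}{y}+m\|v\|\|y\|+\OO(\|y\|^2/\tau).$$
It remains to use $\|h\|\le m\|v\|$ and \eqref{gam}.
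\end{proof}

To absorb the term $2m\|v\|\|y\|$ we need dissipation in $y$. Under \eqref{strict}, let $k_0=(a-1)\delta/(2a^2)$. By \eqref{zeta} and Young's inequality,
\begin{equation}\label{zd}
(k_0\|\zeta\|^2)'\le-k_0\delta\|\zeta\|^2+\frac{a-1}{2}\|\mu'\|^2 .
\end{equation}
This is enough for large $m$. For small $m$ we use a second energy, anchored at the moving point $(\xs+v,\lambda^*+h)$. This point consists of the projection of $x$ onto the feasible set and its least squares multiplier. Set
$$Q=\|w'\|^2+\|\mu'\|^2+\|\zeta\|^2+\|\mu-h\|^2,$$
so that $\|y\|^2\le2(\|\mu'\|^2+\|\zeta\|^2)\le2Q$.

\begin{lemma}\label{L3}
Suppose that \eqref{strict} holds and that $\kappa$ is nondecreasing. There are a locally Lipschitz function $W$ and constants $c_1,C_1>0$, depending only on $a$ and $\delta$, such that for almost all large $s$,
$$c_1Q-o(1)\le W\le C_1Q+o(1),\qquad W'\le-c_1Q+C_1m^2\|v'\|^2+o(1).$$
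\end{lemma}

\begin{proof}
Let $J_0=\tau(F(u)-F(v))+\kappa\ip{\xs}{w}+\frac{\kappa}{2}\|w\|^2+\K[w]+\K[\mu]$. By \eqref{pair} with $z=w$,
\begin{align*}
J_0'={}&-(a-1)(\|w'\|^2+\|\mu'\|^2)+\gamma\tau(F(u)-F(v))-\tau\ip{\nabla F(u)}{w}\\
&+\tau\ip{\nabla F(u)-\nabla F(v)}{v'}-(\kappa-\kappa')\ip{\xs}{w}-(\kappa-\kappa'/2)\|w\|^2\\
\le{}&-(a-1)(\|w'\|^2+\|\mu'\|^2)+(1-\gamma)\ip{h}{y}+m\|y\|\|v'\|+o(1)(Q+1).
\end{align*}
Here we used \eqref{tay}, \eqref{coup}, $0\le\kappa'\le\kappa$ and $\kappa\|w\|=\epsilon\|By\|$. Now put
$$J=J_0-\ip{h}{a\mu-\zeta}+\frac a2\|h\|^2 .$$
By the second identity in \eqref{zeta}, the term $(1-\gamma)\ip{h}{y}$ cancels in $J'$, and
\begin{align*}
J'\le{}&-(a-1)(\|w'\|^2+\|\mu'\|^2)+m\|y\|\|v'\|\\
&-\ip{h'}{a(\mu-h)-\zeta}+o(1)(Q+1).
\end{align*}
Since $a\mu-\zeta=\mu'+a\mu-y$, formula \eqref{tay} also gives
$$J=\frac12\|w'\|^2+\frac12\|\mu'+\mu-h\|^2+\frac{a-1}{2}\|\mu-h\|^2+o(1)(Q+1).$$
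Define $W=J+k_0\|\zeta\|^2+\|\tilde\mu-h\|^2$. As $\|\tilde\mu-\mu\|=o(1)\sqrt Q$, the two bounds on $W$ follow. By Lemma \ref{L1},
$$(\|\tilde\mu-h\|^2)'\le-2\|\mu-h\|^2+2m\|v'\|\|\tilde\mu-h\|+o(1)(Q+1).$$
Adding this and \eqref{zd} to the bound on $J'$, we find for large $s$
\begin{align*}
W'\le{}&-(a-1)\|w'\|^2-\frac{a-1}{2}\|\mu'\|^2-k_0\delta\|\zeta\|^2-2\|\mu-h\|^2\\
&+(a+6)m\|v'\|\sqrt Q+o(1)(Q+1).
\end{align*}
Young's inequality completes the proof.
\end{proof}

\section{Strong convergence above the threshold}

We first reduce convergence to an estimate on a single quantity. Put
$$N_0=\tau F(v)+\kappa\|u\|^2+\|u'\|^2+\|y\|^2,\qquad d=\max\{0,-\ip{\xs}{u}\}.$$

\begin{lemma}\label{L4}
Suppose that $\liminf_{s\to+\infty}\kappa>0$.
\begin{itemize}
\item[(i)] If $N_0=\OO(\kappa)$, then $d\to0$.
\item[(ii)] If $N_0=o(\kappa)$, then $x(t)\to\xs$ strongly, $\lambda(t)$ converges strongly to some $\bar\lambda$ with $\nabla f(\xs)+A^T\bar\lambda=0$, and
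\begin{equation}\label{rates}
\begin{gathered}
|f(x(t))-f(\xs)|=o(\epsilon(t)),\qquad \|\dot x(t)\|=o\big(\sqrt{\beta(t)\epsilon(t)}\big),\\
\|Ax(t)-b\|=o\bigg(\sqrt{\frac{\epsilon(t)}{t^2\beta(t)}}\bigg).
\end{gathered}
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
(i) The curve $u$ is bounded, $F(v)=\OO(\epsilon)\to0$, and $\|w\|=\OO(\sqrt{\epsilon/\tau})\to0$. Since $F$ is weakly lower semicontinuous on $\Ker A$, every weak sequential cluster point $z$ of $x$ lies in $S$. The set $S$ is closed and convex, so $\ip{\xs}{z-\xs}\ge0$. Hence $d\to0$.

(ii) Now $u\to0$, and so $h\to0$. The remainder in \eqref{track} tends to zero. Therefore $\tilde\mu\to0$, and then $\mu\to0$. The rates follow from $\|Ax-b\|=\|y\|/\tau$, $\theta t\dot x=u'$, and
$$f(x)-f(\xs)=F(v)+\OO(\|y\|/\tau),$$
because $\sqrt\kappa=\OO(\kappa)$.
\end{proof}

\begin{theorem}\label{T1}
Suppose that Assumption \ref{A2} and \eqref{strict} hold and that $\kappa$ is nondecreasing. There is $K_2>0$, depending only on $a$ and $\delta$, such that, if
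$$\kappa_\infty>K_2\frac{m^4}{1+m^2},$$
then the conclusions of Lemma \ref{L4}(ii) hold for every problem in $\PP(m)$ and every solution of System \eqref{S}.
\end{theorem}

\begin{proof}
Let $M=(a-1)/(2C_1m^2)$ and
$$V=\E+k_0\|\zeta\|^2+MW,\qquad N=\tau F(v)+\kappa\|u\|^2+\|u'\|^2+Q .$$
By Lemmas \ref{L2} and \ref{L3} and by \eqref{zd}, for almost all large $s$,
\begin{align*}
V'\le{}&-\delta\tau F(v)-\frac{a-1}{2}(\|u'\|^2+\|\mu'\|^2)-k_0\delta\|\zeta\|^2-Mc_1Q-\frac\kappa2\|u\|^2\\
&+2m\|v\|\|y\|-(\kappa-\kappa')\ip{\xs}{u}+o(1)(Q+1).
\end{align*}
There is $c_2>0$, depending only on $a$ and $\delta$, such that
$$k_0\delta(\|\mu'\|^2+\|\zeta\|^2)+\frac{Mc_1}{2}Q\ge c_2(1+m^{-2})\|y\|^2 .$$
On the other hand,
$$2m\|v\|\|y\|\le c_2(1+m^{-2})\|y\|^2+\frac{m^4}{c_2(1+m^2)}\|v\|^2 .$$
Take $K_2=4/c_2$. Then, for large $s$,
\begin{equation}\label{absorb}
2m\|v\|\|y\|\le k_0\delta(\|\mu'\|^2+\|\zeta\|^2)+\frac{Mc_1}{2}Q+\frac\kappa4\|u\|^2 .
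\end{equation}
Since $k_0\delta\le\min\{k_0,\frac{a-1}{2a}\}$, this inequality absorbs the cross term in $V'$. It also absorbs the term $-\ip{h}{y}$ that $\tau F(u)$ contributes to $V$ by \eqref{tay}. Moreover, $\|\mu\|^2\le2Q+2m^2\|u\|^2$, and $\kappa$ is eventually bounded away from zero. So there are $c_3,C_3>0$ such that, for almost all large $s$,
\begin{gather}
c_3N-o(1)\le V-\kappa\ip{\xs}{u}\le C_3N+o(1),\label{equiv}\\
V'\le-c_3N-(\kappa-\kappa')\ip{\xs}{u}+o(1).\nonumber
\end{gather}
Let $\nu=\min\{\delta,c_3/(2C_3)\}$. By \eqref{gam} and $\kappa'\ge0$, we have $0\le(1-\nu)\kappa-\kappa'\le\kappa$. Consequently,
$$V'+\nu V\le\kappa\Big(d-\frac{c_3}{2}\|u\|^2\Big)+o(1).$$
Multiply by $e^{\nu s}$ and integrate. As $\kappa$ is nondecreasing, we obtain
\begin{equation}\label{ls}
\limsup_{s\to+\infty}\frac V\kappa\le\frac1\nu\limsup_{s\to+\infty}\Big[d-\frac{c_3}{2}\|u\|^2\Big]_+ .
\end{equation}
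The right-hand side is finite because $d\le\|\xs\|\|u\|$. By \eqref{equiv},
\begin{equation}\label{NV}
c_3N/\kappa\le V/\kappa+d+o(1).
\end{equation}
Since $d\le\|\xs\|\sqrt{N/\kappa}$, it follows that $N=\OO(\kappa)$. As $N_0\le2N$, Lemma \ref{L4}(i) gives $d\to0$. Now \eqref{ls} and \eqref{NV} yield $N=o(\kappa)$, and Lemma \ref{L4}(ii) applies.
\end{proof}

If $\kappa$ grows like a power of $t$, condition \eqref{strict} can be dropped. The next theorem includes the borderline choice $\alpha=3$, $\theta=\frac12$, $\beta\equiv1$.

\begin{theorem}\label{T2}
Suppose that Assumptions \ref{A1} and \ref{A2} hold, and that $t^r\beta(t)\epsilon(t)$ is positive and nondecreasing for some $r<2$. Then the conclusions of Lemma \ref{L4}(ii) hold for every solution of System \eqref{S}.
\end{theorem}

\begin{proof}
We have $\kappa'\ge\nu\kappa$ with $\nu=\theta(2-r)$. Hence, for every $s_1$,
\begin{equation}\label{kint}
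\int_{s_1}^s\kappa\le\frac{\kappa(s)}{\nu},\qquad\int_{s_1}^{+\infty}\frac1\kappa\le\frac{1}{\nu\kappa(s_1)} .
\end{equation}
By Lemma \ref{L2}, \eqref{tay}, Young's inequality and $1/\tau=\epsilon/\kappa$, there is $C>0$ such that
\begin{align}
\E'&\le\kappa d-\frac\kappa4\|u\|^2+\frac C\kappa\|y\|^2,\label{b1}\\
\E&\ge\tau F(v)+\frac\kappa4\|u\|^2+\frac12\|u+u'\|^2+\frac12\|\mu+\mu'\|^2-\kappa d-\frac C\kappa\|y\|^2.\label{b2}
\end{align}
Let $\Lambda(s)=\max_{[s_1,s]}\|\mu+\mu'\|^2$. Variation of constants gives $\|\mu\|\le\|\mu(s_1)\|+\sqrt\Lambda$. By \eqref{zeta}, the function $Z=\mu'+a\mu-y$ solves $Z'=(1-\gamma)(\mu'+a\mu-Z)$. Since $1-\gamma\ge0$, we get in the same way $\|Z(s)\|\le\|Z(s_1)\|+\max_{[s_1,s]}\|\mu'+a\mu\|$. Therefore
\begin{equation}\label{yL}
\|y\|^2\le8a^2\Lambda+C(s_1).
\end{equation}
Note that $\kappa d-\frac\kappa4\|u\|^2\le\kappa\|\xs\|^2$. Integrating \eqref{b1} and using \eqref{kint}, \eqref{b2} and \eqref{yL}, we obtain
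$$\Lambda(s)\le C'(s_1)+C''\kappa(s)+\frac{C''}{\kappa(s_1)}\Lambda(s),$$
where $C''$ is independent of $s_1$. Fix $s_1$ with $\kappa(s_1)\ge2C''$. Then $\Lambda=\OO(\kappa)$ and $\|y\|^2=\OO(\kappa)$.

Now \eqref{b1} gives $\E\le\OO(\kappa)$, and \eqref{b2} gives $N_0=\OO(\kappa)$. By Lemma \ref{L4}(i), $d\to0$. Since $\kappa\to+\infty$, \eqref{b1} improves to $\E'\le o(\kappa)$, so that $\E\le o(\kappa)$. The first four terms on the right of \eqref{b2} are thus $o(\kappa)$. In particular $\Lambda=o(\kappa)$, and \eqref{yL} yields $N_0=o(\kappa)$.
\end{proof}

\begin{remark}
For closed range operators, these results strengthen \cite{ZHF} even when $f$ is convex. Under their hypotheses, the lower limit in \cite[Theorem 5.1]{ZHF} is a limit, no ball condition is needed, and the multiplier converges. The $\OO(\sqrt{\epsilon(t)})$ bounds of \cite[Theorem 2.2(i)]{ZHF} on the objective residual and the feasibility violation improve to \eqref{rates}. If $\beta(t)\epsilon(t)=c/t^2$ with $c$ above the threshold, both quantities are $o(1/(t^2\beta(t)))$. Thus rates of the kind obtained in \cite{LX} for convex $f$ on $\mathbb{R}^n$ remain available in Hilbert spaces when the Lagrangian is not convex. The plan of proving $\OO$-estimates first and improving them afterwards is also that of \cite{LX}. Estimate \eqref{yL} is a form of the argument of \cite{HHF} used in \cite[Theorem 3.1]{ZHF}.
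\end{remark}

\section{Unbounded trajectories below the threshold}

For strong coupling, Problem \eqref{toy} is already a counterexample, whatever the value of $\rho$.

\begin{theorem}\label{T3}
Suppose that Assumption \ref{A2} holds. There is $K_3\ge1$, depending only on $a$, such that, if $m^2\ge K_3(1+\kappa_\infty)$, then the primal trajectory of System \eqref{S} for Problem \eqref{toy} is unbounded for all initial data outside a proper linear subspace.
\end{theorem}

\begin{proof}
Here $v=x_1$, $w=x_2$, $\mu=\lambda$ and $y=\tau w$. Put
$$q=\mu+\mu'-mv,\qquad \eta=\mu+\mu'-y,\qquad z=mv-\eta .$$
Then $y=q+z$ and $\mu'=y+\eta-\mu$. So, at each time, $(z,v',w',q,\eta,\mu)$ are linear coordinates on the phase space. Let $N$ be the sum of their squares. By \eqref{e2}, $\eta'=(1-a)\mu'+(1-\gamma)y$. The system therefore gives
\begin{gather*}
v''=m(q+z)-av'-\frac{\kappa}{m}(z+\eta),\qquad w''=-\tau q-aw'-(\rho+\epsilon)y,\\
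z'=mv'+\OO(\sqrt N),\qquad q'=\tau w'-mv'+\OO(\sqrt N),
\end{gather*}
and $|\eta'|+|\mu'|=\OO(\sqrt N)$, with constants depending only on $a$. Define
$$\Gamma=zv'+\frac m\tau zw'+\frac12\Big(z^2-v'^2-w'^2-q^2-\frac{\rho}{\tau}y^2\Big)-\frac{17}{2}\eta^2-\frac12\mu^2 .$$
Up to errors $\OO((1+\kappa/m)N)+o(1)N$, the derivatives of the five terms are
$$m(v'^2+z^2+zq),\qquad -mzq,\qquad 0,\qquad 0,\qquad 0 .$$
For the third term we used $(y^2/\tau)'=2yw'+\gamma y^2/\tau$. Also $zv'\le z^2+v'^2/4$. Hence there are $C=C(a)\ge1$ and $s_1$ such that, for $s\ge s_1$ and all solutions,
$$\Gamma'\ge mz^2-C\Big(1+\frac{\kappa_\infty}{m}\Big)N,\qquad \Gamma\le2z^2-8\eta^2-\frac N5 .$$
Take $K_3=400C^2$. Then $C(1+\kappa_\infty/m)\le m/10$, and so $\Gamma'\ge\frac m2\Gamma$.

Enlarge $s_1$ so that $\tau(s_1)>|\rho|$. Consider the solution with $z=1$ and all other coordinates zero at $s_1$. It has $\Gamma(s_1)>0$, hence $\Gamma\to+\infty$. The upper bound on $\Gamma$ gives $|z|\to+\infty$ and $|\eta|\le|z|/2$. Thus $m|v|=|z+\eta|\to+\infty$. Since the system is linear, the initial data with bounded primal trajectory form a linear subspace, and we have shown that it is proper.
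\end{proof}

For weak coupling we prescribe the trajectory and then construct an objective that generates it. The feasible component keeps turning into new directions of an infinite-dimensional space, as in Baillon's example \cite{Ba} for gradient flows. The use of interpolation conditions to build worst-case functions is familiar from performance estimation \cite{THG}. The scales are as follows. Turning at speed $\omega$ costs a relative loss of order $\omega^2$, while the coupling can supply a relative gain of order $m^2\omega$. The best balance is $\omega\approx m^2$, with a net gain of order $m^4$.

\begin{theorem}\label{T4}
Suppose that Assumption \ref{A2}, \eqref{strict} and \eqref{power} hold. There is $K_4>0$, depending only on $\alpha,\theta,p$, with the following property. If $0<m\le1$ and $\kappa_\infty<K_4m^4$, then for some problem in $\PP(m)$, System \eqref{S} has a solution with
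$$\|x(t)\|\ge t^{K_4m^4/\theta}\quad\text{for all large }t .$$
\end{theorem}

\begin{proof}
Now $\gamma=1-\delta\in(0,1)$ is constant, $\tau=\theta^2e^{\gamma s}$, $\kappa\to\kappa_\infty$ and $\kappa'\to0$. Let $k>0$ be small in terms of $a$ and $\gamma$. Put $\omega=k^2$ and $\sigma=\omega^2$, and assume that $\kappa_\infty<\sigma$. The constants in $\OO(\cdot)$ depend only on $a$ and $\gamma$, and those in $\OO_k(\cdot)$ may depend on all the parameters. We work on $[s_1,+\infty)$, where $s_1\ge0$ is large and $\kappa\le\sigma$.

Let $\HH=L^2(\mathbb{R})$, $\X=\HH\times\HH$, $\Y=\HH$, $A(v,w)=w$ and $b=0$. We look for an objective of the form
\begin{equation}\label{fdef}
f(v,w)=\varphi(v)-k\ip{v}{w}-\frac\rho2\|w\|^2+G(v,w),
\end{equation}
where $\varphi$ is convex and $G$ vanishes on $\HH\times\{0\}$.

\textbf{Step 1: the trajectory.} For $s\in\mathbb{R}$, define $\psi(s)\in\HH$ by
$$\psi(s)(\xi)=(2/\pi)^{1/4}e^{-(\xi-\omega s)^2}.$$
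Then $\|\psi\|=1$, $\|\psi'\|=\omega$, $\|\psi''\|=\sqrt3\,\omega^2$, and
\begin{equation}\label{gauss}
\ip{\psi(s)}{\psi(s+D)}=e^{-\omega^2D^2/2},\quad \ip{\psi'(s)}{\psi(s+D)}=\omega^2De^{-\omega^2D^2/2}.
\end{equation}
Set $v(s)=e^{\sigma s}\psi(s)$ and
$$\mu(s)=k\int_0^{+\infty}e^{-\ell}v(s-\ell)\,d\ell,\qquad y(s)=\int_0^{+\infty}e^{-\delta\ell}(\mu''+a\mu')(s-\ell)\,d\ell .$$
Let $w=y/\tau$ and $u=(v,w)$. Then $\mu+\mu'=kv$, and the dual equation \eqref{e2} holds. We have $\|v'\|=\omega\sqrt{1+\omega^2}\,e^{\sigma s}$ and $v''=\OO(\omega^2e^{\sigma s})$. Thus $v'(s-\ell)-v'(s)=\OO(\ell\omega^2e^{\sigma s})$ for $\ell\ge0$, and so
\begin{equation}\label{ysize}
y=\frac{ak}{\delta}v'+\OO(k\omega^2e^{\sigma s}),\qquad\|y\|\ge\frac12k\omega e^{\sigma s}.
\end{equation}
Define
$$P=\tau^{-1}\big(\ip{u''+au'+\kappa u}{u'}-k\ip{y}{v'}\big).$$
Each of $v$, $y$ and their derivatives equals $e^{\sigma s}$ times the translate by $\omega s$ of a fixed function. Their inner products are therefore constant multiples of $e^{2\sigma s}$. It follows that
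$$\tau Pe^{-2\sigma s}=p_0+\sigma\kappa+(p_1+p_2\kappa)\tau^{-2}$$
with constants $p_0,p_1,p_2$. By \eqref{ysize} and $k^2=\omega$, we have $p_0=a\omega^2(1+\OO(\omega))$. In particular, $P'/P\to2\sigma-\gamma$. For $k$ small and $s\ge s_1$ we conclude that
\begin{equation}\label{Psize}
\tau P=a\omega^2(1+\OO(\omega))e^{2\sigma s}>0,\qquad -1\le\frac{P'}{P}\le-\frac\gamma2 .
\end{equation}
Hence $\Phi(s)=\int_s^{+\infty}P$ satisfies $P\le\Phi\le2P/\gamma$.

\textbf{Step 2: the convex part.} Let $T=4/\gamma$, take $k$ so small that $\sigma T\le\frac12$, and put
$$\tilde T=\frac{T}{1-\sigma T},\qquad g(s)=\frac{P(s)e^{-\sigma s}}{1-\sigma T}\big(T\psi(s)-\omega^{-2}\psi'(s)\big).$$
We claim that there is a convex function $\varphi:\HH\to\mathbb{R}$ with Lipschitz gradient such that $\varphi(0)=0$, $\nabla\varphi(0)=0$, and
$$\varphi(v(s))=\Phi(s),\qquad\nabla\varphi(v(s))=g(s)\qquad\text{for all }s\ge s_1 .$$
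By \eqref{gauss},
$$\ip{g(s)}{v(s+D)}=\frac{P(s)}{1-\sigma T}\,e^{\sigma D-\omega^2D^2/2}\,(T-D).$$
In particular, $\ip{g}{v}=\tilde TP$ and $\ip{g}{v'}=-P$. The displayed quantity is nonpositive for $D\ge T$. For $D<T$ we have
$$e^{\sigma D}(T-D)\le\frac{T-D}{1-\sigma D}\le T-(1-\sigma T)D .$$
So $\ip{g(s)}{v(s+D)}\le P(s)[\tilde T-D]_+$ for all $D$. Therefore, when $s,s+D\ge s_1$,
\begin{align*}
\Delta&:=\Phi(s+D)-\Phi(s)-\ip{g(s)}{v(s+D)-v(s)}\\
&\ \ge P(s)\min\{D,\tilde T\}-\int_s^{s+D}P .
\end{align*}
Write $s_-=\min\{s,s+D\}$, $s_+=\max\{s,s+D\}$ and $D_1=\min\{1,|D|\}$. If $D\ge\tilde T$, then $\Delta\ge2P(s)/\gamma$. If $D<\tilde T$, then
$$\Delta\ge\int_{s_-}^{s_+}|P(\ell)-P(s)|\,d\ell .$$
On the subinterval of length $D_1/2$ adjacent to $s+D$, the integrand is at least $e^{-1/2}(1-e^{-\gamma|D|/4})P(s_-)$ by \eqref{Psize}. In both cases, $\Delta\ge c_\gamma P(s_-)D_1^2$ with $c_\gamma>0$.

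On the other hand, $\|g\|+\|g'\|=\OO_k(P)$, and $P$ is decreasing. Hence
$$\|g(s+D)-g(s)\|^2=\OO_k\big(P(s_-)^2D_1^2\big)=\OO_k(\Delta).$$
For the two ordered pairs formed by $0$ and $v(s)$, the analogues of $\Delta$ are $\Phi\ge P$ and $\tilde TP-\Phi\ge2P/\gamma$, while $\|g\|^2=\OO_k(P)$. The claim now follows from Lemma \ref{ext1}.

\textbf{Step 3: the remainder.} Since $\mu+\mu'=kv$, the pair $(x,\lambda)=(u,\mu)$ solves the primal equation for the objective \eqref{fdef} if and only if $\nabla G(u(s))=R(s)$, where
$$R=-\tau^{-1}(u''+au'+\kappa u)-(g-kw,\,0).$$
By $\ip{g}{v'}=-P$ and the definition of $P$,
\begin{equation}\label{orth}
\ip{R}{u'}=0 .
\end{equation}
From \eqref{Psize} we get $\tau g=-av'+\OO(\omega^2e^{\sigma s})$. The terms $v''$, $\kappa v$ and $ky$ are also $\OO(\omega^2e^{\sigma s})$. So the first component of $R$ is $\OO(\omega^2e^{\sigma s}/\tau)$. The second one is $\OO_k(e^{\sigma s}/\tau^2)$. By \eqref{ysize} and $\omega=k^2$, there is $C_4=C_4(a,\gamma)\ge1$ such that, for $s_1$ large,
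\begin{equation}\label{Rsize}
\|R\|\le C_4k\|w\| .
\end{equation}

We prescribe the value $0$ and the gradient $0$ on $\HH\times\{0\}$, and the value $0$ and the gradient $R(s)$ at $u(s)$ for $s\ge s_1$. Let us check the hypotheses of Lemma \ref{ext2} with $M=C_4k$. For one point of the curve and one point of $\HH\times\{0\}$, they follow from \eqref{Rsize}, because the distance between the points is at least $\|w(s)\|$. For two points of the curve, \eqref{gauss} gives
$$\|u(s+D)-u(s)\|\ge e^{\sigma s_+}\sqrt{1-e^{-\omega^2D^2}}\ge\frac\omega2e^{\sigma s_+}D_1 .$$
Moreover, $\|u\|+\|u'\|+\|u''\|=\OO_k(e^{\sigma s})$ and $\|R\|+\|R'\|=\OO_k(e^{\sigma s}/\tau)$. Together with \eqref{orth}, this yields
\begin{align*}
\|R(s+D)-R(s)\|&=\OO_k\big(e^{\sigma s_+}D_1/\tau(s_1)\big),\\
|\ip{R(s)}{u(s+D)-u(s)}|&=\OO_k\big(e^{2\sigma s_+}D_1^2/\tau(s_1)\big).
\end{align*}
The constants do not grow with $s_1$, so both hypotheses hold once $s_1$ is large enough. Lemma \ref{ext2} provides a function $G$ that vanishes on $\HH\times\{0\}$, satisfies $\nabla G(u(s))=R(s)$, and has a $C_0C_4k$-Lipschitz gradient.

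\textbf{Step 4: conclusion.} The function \eqref{fdef} has a Lipschitz gradient. On the feasible set it equals $\varphi$, which is convex and minimal at $0$. It satisfies \eqref{coup} with the constant $(1+C_0C_4)k$. Choose $k=k_1m$, where $k_1=k_1(a,\gamma)\le(1+C_0C_4)^{-1}$ is small enough for the steps above, and put $K_4=k_1^4$. Then the problem belongs to $\PP(m)$, and $\sigma=K_4m^4$. The pair $(u,\mu)$ solves System \eqref{S} for $s\ge s_1$, and it extends backward to a solution on $[t_0,+\infty)$. Finally, $\|u\|\ge e^{\sigma s}=t^{\sigma/\theta}$ for $s\ge s_1$.
\end{proof}

We can now state the answer to the question of the introduction.

\begin{theorem}\label{T5}
Suppose that Assumption \ref{A2} and \eqref{strict} hold.
\begin{itemize}
\item[(i)] Let $t^2\beta(t)\epsilon(t)$ be monotone. Then the following are equivalent:
\begin{itemize}
\item[(a)] condition \eqref{slow} holds;
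\item[(b)] for every problem satisfying Assumption \ref{A1}, every primal trajectory converges strongly to $\xs$;
\item[(c)] for every such problem, every primal trajectory is bounded.
\end{itemize}
\item[(ii)] Let \eqref{power} hold. There are $K_1,K_2>0$, depending only on $\alpha,\theta,p$, such that the following holds for every $m>0$. If $\kappa_\infty>K_2m^4/(1+m^2)$, then all solutions for all problems in $\PP(m)$ satisfy the conclusions of Lemma \ref{L4}(ii). If $\kappa_\infty<K_1m^4/(1+m^2)$, then some problem in $\PP(m)$ has an unbounded primal trajectory.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Theorem \ref{T1} shows that (a) implies (b), and (b) implies (c). If (a) fails, then $\kappa_\infty<+\infty$, and Theorem \ref{T3} with $m$ large contradicts (c).

(ii) If $\kappa_\infty>0$, then $r\le2$ and $\kappa$ is nondecreasing. So the first assertion is Theorem \ref{T1}. For the second, take $K_1=\min\{1,K_4\}/(2K_3)$. If $m\le1$, apply Theorem \ref{T4}. If $1<m^2<2K_3$, then $\kappa_\infty<K_4$, and Theorem \ref{T4} gives an example in $\PP(1)\subset\PP(m)$. If $m^2\ge2K_3$, then $K_3(1+\kappa_\infty)\le m^2$, and Theorem \ref{T3} applies.
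\end{proof}

\begin{remark}
Since $\kappa'\le\kappa$, we have $\kappa(s)\le e\int_{s-1}^s\kappa$. Hence the condition $\int_{t_0}^{+\infty}t\beta(t)\epsilon(t)dt<+\infty$ forces $\kappa_\infty=0$. The boundedness and weak convergence results of \cite[Theorems 3.1 and 4.2]{ZHF} and of \cite{BN,HN} therefore do not extend to $\PP(m)$ for any $m>0$. We have not determined the best constants $K_1$ and $K_2$. We also do not know whether examples with arbitrarily small $m$ exist in finite dimension.
\end{remark}

Finally, the closedness of the range cannot be dropped for any operator, even under \eqref{slow}.

\begin{theorem}\label{T6}
Suppose that Assumption \ref{A2} holds, that $\Ran A$ is not closed, and that $b=0$. Then there is a continuous quadratic function $f$, vanishing on the feasible set, for which System \eqref{S} has an unbounded primal trajectory.
\end{theorem}

\begin{proof}
Let $\Pi$ be the orthogonal projection onto $(\Ker A)^\perp$, and let $f(x)=-\frac L2\|\Pi x\|^2$ with $L=1+\epsilon(t_0)$. Denote by $U(t)x_0$ the primal trajectory with $x(t_0)=x_0$ and all other initial data zero. Each $U(t)$ is a bounded linear operator.

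Let $\xi$ solve $\xi''+a\xi'=\tau(L-\epsilon)\xi$ with $\xi=1$ and $\xi'=0$ initially. Then $\xi\ge1$ and $(\xi'+a\xi)'\ge\tau$, so $\xi\to+\infty$. Since $\Ran A$ is not closed, there are unit vectors $e_n\perp\Ker A$ with $Ae_n\to0$. On each compact interval, the pair $(\xi e_n,0)$ solves \eqref{S} up to an error $\OO(\|Ae_n\|)$. Gronwall's lemma gives $\|U(t)e_n-\xi e_n\|\to0$ as $n\to+\infty$. Hence $\|U(t)\|\ge\xi\to+\infty$, and the uniform boundedness principle completes the proof.
\end{proof}

\section{An application to distributed optimization}

\begin{example}
Consider $n$ agents on a connected undirected weighted graph with Laplacian $\mathbf{L}$. Agent $i$ has a cost $f_i:\mathbb{R}^l\to\mathbb{R}$ with Lipschitz gradient. Suppose only that $\sum_if_i$ is convex and attains its minimum. Set
$$f(x)=\sum_{i=1}^nf_i(x_i),\qquad A=\mathbf{L}\otimes I_l,\qquad b=0 .$$
\end{example}

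The feasible set is $\{x_1=\dots=x_n\}$, so Assumption \ref{A1} holds. With $\rho=0$, each agent in System \eqref{S} uses only its own gradient and the states of its neighbors. Take $\alpha=5$, $\theta=\frac13$, $\beta\equiv1$, $t_0=2$ and $\epsilon(t)=\ln t/t^2$. By Theorem \ref{T1}, every $x_i(t)$ converges to the minimal norm minimizer of $\sum_if_i$, and
$$|f(x(t))-f(\xs)|=o\Big(\frac{\ln t}{t^2}\Big),\qquad\max_{i,j}\|x_i(t)-x_j(t)\|=o\Big(\frac{\sqrt{\ln t}}{t^2}\Big).$$
These parameters use no information on the costs or on the graph.

The factor $\ln t$ in $\epsilon$ cannot be replaced by a constant. Indeed, take two agents joined by an edge of weight $\frac12$, with scalar costs $f_1(z)=-f_2(z)=\frac m2z^2$. In the coordinates $(x_1+x_2)/\sqrt2$ and $(x_2-x_1)/\sqrt2$, this is Problem \eqref{toy}. For $\epsilon(t)=c/t^2$ with any fixed $c\ge0$, Theorem \ref{T3} shows that almost every primal trajectory is unbounded once $m$ is large.

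\appendix
\section{Auxiliary extension results}
\renewcommand{\thelemma}{A.\arabic{lemma}}

In both lemmas, $E$ is a subset of a real Hilbert space $H$, and $\phi:E\to\mathbb{R}$, $g:E\to H$ and $M>0$ are given.

\begin{lemma}\label{ext1}\cite[Theorem 2.4]{ALM}
Suppose that for all $z,\tilde z\in E$,
$$\phi(\tilde z)-\phi(z)-\ip{g(z)}{\tilde z-z}\ge\frac{1}{2M}\|g(\tilde z)-g(z)\|^2 .$$
Then $\phi$ extends to a differentiable convex function on $H$ whose gradient is $M$-Lipschitz and equals $g$ on $E$.
\end{lemma}

\begin{lemma}\label{ext2}\cite{We}, \cite[Section 1 and Theorem 3.4]{ALM}
Suppose that for all $z,\tilde z\in E$,
$$|\phi(\tilde z)-\phi(z)-\ip{g(z)}{\tilde z-z}|\le M\|\tilde z-z\|^2,\qquad\|g(\tilde z)-g(z)\|\le M\|\tilde z-z\| .$$
Then $\phi$ extends to a differentiable function on $H$ whose gradient is $C_0M$-Lipschitz and equals $g$ on $E$. Here $C_0$ is an absolute constant.
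\end{lemma}

\end{document}
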